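# Sharp Margins for Gaussian Bootstrap Rectangles with Fewer Draws than Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rectangle containing a fraction $1-\alpha$ of $B$ bootstrap draws in $\mathbb R^p$ can have bootstrap probability near zero when $B\ll p$. We determine how far its faces must be moved to restore probability $1-\alpha$. For Gaussian draws with variances at most one and arbitrary correlations, and for $\sqrt{\log p}\ll B\le p$, the margin
$$\sqrt{2\log p}-\sqrt{2\log B-\log\log p}+o(1)$$
repairs all such rectangles at once, with probability tending to one. Independent coordinates show that it is sharp to within $o(1)$. The result extends to strongly log-concave laws. Over that class, the same quantity is the minimax excess average half-width of a valid rectangle, and a split conformal procedure attains it.

## 1 The Monte Carlo Gap for Rectangles

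Let $T_1,\dots,T_B\in\mathbb R^p$ be bootstrap replicates of a studentized statistic. Given the data, they are independent with a common law $P$, and all probabilities below are conditional on the data. Write $P_B$ for their empirical law. A *rectangle* is a product of closed, possibly unbounded, intervals. Simultaneous confidence intervals are commonly built from a rectangle $R$ chosen so that
$$P_B(R)\ge 1-\alpha, \tag{1}$$
whereas bootstrap theory concerns rectangles with
$$P(R)\ge 1-\alpha. \tag{2}$$

Kuchibhotla (n.d.) pointed out that passing from (1) to (2) through the uniform law of Vapnik and Chervonenkis (1971) requires $p=o(B)$. He used conformal prediction to construct other regions that satisfy (2) with high probability in any dimension, without a bound on their size. Few draws also suffice for the level sets of a scalar root fixed in advance (Hall, 1986; Lam and Liu, 2022; Paul and Kuchibhotla, 2026). These results do not say how far from valid a rectangle can be when its shape is fitted to the draws.

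To measure this, let $R^h$ denote $R$ with every face moved outward by $h\ge0$, and put
$$D(h):=\sup_R\,\{P_B(R)-P(R^h)\}.$$
Only $\mathbb R^p$ and the bounding boxes of subsets of the draws matter in this supremum, so it is measurable. As in Kuchibhotla's note, our target is (2). Turning bootstrap probability into frequentist coverage is a separate step, which we do not study.

**A Motivating Example.** Let $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ refer to $Z\sim N(0,1)$. For real $m>0$, define
$$g_m(h):=\mathbb E\,\Phi(Z-h)^m .$$
For integer $m$, this is the chance that a standard normal variable exceeds the maximum of $m$ others by more than $h$. If $P=N(0,I_p)$ and $R$ is the bounding box of the first $k$ draws, independence of the coordinates gives
$$\mathbb E\,P(R^h)=(1-2g_k(h))^p. \tag{3}$$
Since $g_k(0)=1/(k+1)$, the box containing all the draws has vanishing probability when $B=o(p)$. It is repaired once $pg_B(h)\to0$, and a union bound shows the same under any correlation matrix.

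A rectangle satisfying (1), however, may discard $\alpha B$ draws in exponentially many ways. Under correlation it may also have far more than $B$ faces close to the origin, where a union bound over faces is useless. *What is the smallest margin that repairs every rectangle satisfying (1), whatever the correlations?*

## 2 The Sharp Margin

Let $\mathcal G_p$ be the set of laws of vectors $\mu+AY\in\mathbb R^p$ of the following form. The rows of $A$ have Euclidean norms in $(0,1]$. The vector $Y$, of any finite dimension, has density proportional to $\exp(-\|y\|_2^2/2-V(y))$, where $V$ is convex with values in $(-\infty,\infty]$.

This strongly log-concave class contains every Gaussian law with variances in $(0,1]$, singular or not. In particular, it contains the law of the studentized Gaussian multiplier bootstrap for any data set without a constant coordinate. To cover other resampling schemes, we compare $P$ with a reference law $Q$ through
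$$\Delta:=\sup_R|P(R)-Q(R)|.$$
High-dimensional bootstrap theorems bound this distance for Gaussian $Q$, under moment and growth conditions (Chernozhukov et al., 2017, 2022).

**Theorem 1.** *Let $P$ be arbitrary, and fix $Q\in\mathcal G_p$, $m>0$ and $\delta\in(0,1)$. Put $L=\log(4/\delta)$ if $\Delta=0$, and $L=\log(16p/\delta)$ otherwise. With probability at least $1-\delta$, for all $h\ge0$,*
$$D(h)\le 4p\,g_m(h)+7\sqrt{\frac{m+L}{B}}+2\Delta. \tag{4}$$

*Proof.* Given in Appendix A. □

Thus $m$ takes the place of the VC dimension as soon as $pg_m(h)$ is small. Write $t=\sqrt{2\log p}$. Appendix B shows that, for $p\ge2$,
$$pg_m(h)\le 1/t\qquad\text{whenever}\qquad m\ge 6t\,e^{(t-h)^2/2}. \tag{5}$$
Any fixed positive margin therefore makes the effective dimension $o(p)$.

The next theorem shows that (4) gives the exact threshold. Its second part concerns the regime
$$p\to\infty,\qquad B\le p,\qquad B/\sqrt{\log p}\to\infty, \tag{6}$$
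in which we set
$$s:=\sqrt{2\log B-\log\log p},\qquad h^*:=t-s.$$
Call a sequence of laws $P$ *regular* if either $P\in\mathcal G_p$, or $\log p=o(B)$ and $\Delta\to0$ for some $Q\in\mathcal G_p$.

**Theorem 2.** *(a) Let $B\to\infty$, and let $p\ge1$ and $h\ge0$ depend arbitrarily on $B$. The following are equivalent:*

1. *$\mathbb E D(h)\to0$ uniformly over $P\in\mathcal G_p$;*
2. *$\mathbb E D(h)\to0$ for $P=N(0,I_p)$;*
3. *$pg_{\varepsilon B}(h)\to0$ for every fixed $\varepsilon>0$.*

*(b) Assume (6), and fix $\alpha\in(0,1)$ and $\eta>0$. If $P$ is regular, then with probability tending to one, every rectangle satisfying (1) has*
$$P(R^{h^*+\eta})\ge1-\alpha.$$
*If $P=N(0,I_p)$ and $0\le h\le h^*-\eta$, then the bounding box $R$ of all the draws has $P(R^h)\to0$ in probability.*

*Proof.* Given in Appendix B. □

Part (a) says that independent coordinates are least favorable for uniform validity. At $h=0$, its third condition is the classical $p=o(B)$. In part (b), $h^*\to0$ exactly when $\log(p/B)=o(\sqrt{\log p})$. For instance, with $B=p/(\log p)^{100}$, a rectangle satisfying (1) may have probability near zero, yet moving its endpoints by $o(1)$ standard errors makes it valid.

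One can also stretch the intervals by a common factor, which needs no studentization. Call $R$ *symmetric* if $R=\prod_j[-c_j,c_j]$.

**Theorem 3.** *Fix $\lambda>1$ and $\kappa>0$, and let $B=p^{\kappa+o(1)}$ with $p\to\infty$.*

*(a) Suppose $\kappa>1/\lambda^2$ and $\Delta\to0$ for centered Gaussian laws $Q$ with positive variances. Then $\sup_R\{P_B(R)-P(\lambda R)\}\to0$ in probability, where the supremum is over symmetric rectangles.*

*(b) Suppose $\kappa<1/\lambda^2$ and $P=N(0,I_p)$. Then the smallest symmetric rectangle $R$ containing all the draws has $P(\lambda R)\to0$ in probability.*

*Proof.* Given in Appendix C. □

Doubling the intervals thus lowers the threshold for the number of draws from $p$ to $p^{1/4+o(1)}$.

Trading slack for samples is an established idea in chance-constrained optimization. Nemirovski and Shapiro (2006) amplify the sampled noise and appeal to concentration of measure. For Gaussian noise, Choi et al. (2024) show that scaling by $\lambda$ asymptotically improves the dependence on a small level $\alpha$ from $\alpha^{-1}$ to $\alpha^{-1/\lambda^2}$. Luedtke and Ahmed (2008) allow discarded samples and a margin. These sample-size bounds remain at least linear in the number of free parameters, which here is of order $p$. Theorems 1–3 reduce the dependence on $p$ itself. Deng (2020) inflates bootstrap quantiles for a different purpose, namely to absorb the bootstrap approximation error.

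Gaussian sparsification (De et al., 2026; Nadimpalli, 2026) does not give our bounds. The latter paper approximates a polytope with faces within distance $r$ of the origin by $\exp(\widetilde O(r^4/\varepsilon^2))$ half-spaces, to error $\varepsilon$. This count exceeds $p$ when $r\asymp\sqrt{\log p}$. We share with that paper the use of strong log-concavity after conditioning on a convex set.

Our proof places each rectangle inside a larger one, conditional on which a union bound over faces does work. The construction adapts the container idea of Kleitman and Winston (1982), with a weighted count in the style of McAllester (1999). We do not claim that (4) has the best error rate above the threshold. At $h=0$, it gives $(p/B)^{1/3}$ where VC theory gives $(p/B)^{1/2}$.

## 3 An Application to Conformal Rectangles

Define the average half-width of $R=\prod_j[a_j,b_j]$, and its best value subject to (2), by
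$$w(R):=\frac1{2p}\sum_{j=1}^p(b_j-a_j),\qquad w^*(P):=\inf\{w(R):P(R)\ge1-\alpha\}.$$
We want a rectangle that is valid for every $P$ and has width close to $w^*(P)$ for regular $P$.

**Rank Scores.** The pre-pivoted construction of Kuchibhotla (n.d.), which follows Beran (1988), scores a draw through its coordinatewise ranks among $k=\lfloor B/2\rfloor$ training draws. For $P=N(0,I_p)$, a new draw exceeds all of them in absolute value in some coordinate with probability $1-(k/(k+1))^p$. When $B=o(p)$, nearly all scores are therefore tied at their largest possible value. A useful score must extend beyond the range of the training draws.

**Distance Scores.** We use instead the additive score of Romano et al. (2019) and the training-conditional calibration of Vovk (2012). Fix $\alpha,\delta\in(0,1)$ and form two disjoint groups of $k=\lfloor B/2\rfloor$ draws.

1. Let $\widehat R_0$ minimize $w$ among rectangles containing at least a fraction $1-\alpha$ of the first group.
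2. Give each draw $T_b$ in the second group the score $\min\{h\ge0:T_b\in\widehat R_0^{\,h}\}$.
3. Put $\gamma=\sqrt{\log(1/\delta)/(2k)}$. Let $\widehat h$ be the $\lceil k(1-\alpha+\gamma)\rceil$-th smallest score, or $\infty$ if this rank exceeds $k$. Return $\widehat R=\widehat R_0^{\,\widehat h}$.

**Theorem 4.** *(a) For every $P$, $p$ and $B\ge2$, we have $P(\widehat R)\ge1-\alpha$ with probability at least $1-\delta$.*

*(b) Assume (6), let $P$ be regular, and fix $\eta>0$. With probability tending to one,*
$$w(\widehat R)\le w^*(P)+h^*+\eta.$$

*(c) Assume (6) and fix $\eta>0$. For every sequence of possibly randomized rules mapping $B$ draws to a rectangle $\widetilde R$, there are $P\in\mathcal G_p$ such that*
$$\mathbb P\left(P(\widetilde R)\ge1-\alpha\ \text{ and }\ w(\widetilde R)\le w^*(P)+h^*-\eta\right)\to0.$$

*Proof.* Given in Appendix D. □

Part (a) is standard. Parts (b) and (c) identify the minimax excess width over $\mathcal G_p$ to within an additive $o(1)$. The size guarantees of Scott and Nowak (2006) and Gao et al. (2025) apply to general distributions, but they rest on uniform convergence and do not reach the regime $B\ll p$.

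Two limitations should be noted. Step 1 is a combinatorial optimization for which we claim no efficient algorithm. An approximate solution preserves (a) and adds its optimization error to (b). Also, the lower bound (c) uses truncated Gaussian laws, so it does not restrict a rule that knows $P$ to be exactly Gaussian.

## References

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 123:259–281.

Beran, R. (1988). Balanced simultaneous confidence sets. *J. Amer. Statist. Assoc.*, 83:679–686.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214:547–563.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.*, 45:2309–2352.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2022). High-dimensional data bootstrap. *arXiv:2205.09691*.

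Choi, J., Deo, A., Lagoa, C., and Subramanyam, A. (2024). Reduced sample complexity in scenario-based control system design via constraint scaling. *arXiv:2411.07361*.

De, A., Nadimpalli, S., O'Donnell, R., and Servedio, R. A. (2026). Sparsifying suprema of Gaussian processes.

Deng, H. (2020). Slightly conservative bootstrap for maxima of sums. *arXiv:2007.15877*.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.*, 53:281–301.

Gao, C., Shan, L., Srinivas, V., and Vijayaraghavan, A. (2025). Computing high-dimensional confidence sets for arbitrary distributions. *arXiv:2504.02723*.

Hall, P. (1986). On the number of bootstrap simulations required to construct a confidence interval. *Ann. Statist.*, 14:1453–1462.

Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.*, 41:167–172.

Kuchibhotla, A. K. (n.d.). Conformal prediction for validity of resampling inference. Preliminary manuscript, University of Pennsylvania.

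Lam, H. and Liu, Z. (2022). Bootstrap in high dimension with low computation. *arXiv:2210.10974*.

Luedtke, J. and Ahmed, S. (2008). A sample approximation approach for optimization with probabilistic constraints. *SIAM J. Optim.*, 19:674–699.

McAllester, D. A. (1999). Some PAC-Bayesian theorems. *Machine Learning*, 37:355–363.

Nadimpalli, S. (2026). Optimal sparsification of Gaussian processes. *arXiv:2606.19763*.

Nemirovski, A. and Shapiro, A. (2006). Scenario approximations of chance constraints. In *Probabilistic and Randomized Methods for Design under Uncertainty*, pages 3–47. Springer.

Paul, M. and Kuchibhotla, A. K. (2026). On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. *arXiv:2604.15229*.

Romano, Y., Patterson, E., and Candès, E. J. (2019). Conformalized quantile regression. In *Advances in Neural Information Processing Systems 32*.

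Scott, C. D. and Nowak, R. D. (2006). Learning minimum volume sets. *J. Mach. Learn. Res.*, 7:665–704.

Vapnik, V. and Chervonenkis, A. Y. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16:264–280.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. In *Asian Conference on Machine Learning*, pages 475–490.

# APPENDIX

## A Proof of Theorem 1

We first prove a covering statement that does not use log-concavity. Let $\ell_1,\dots,\ell_N$ be either the $N=2p$ functions $\pm x_j$ or the $N=p$ functions $|x_j|$. A *box* is a set
$$R(c)=\{x:\ell_f(x)\le c_f\text{ for all }f\},\qquad c\in(-\infty,\infty]^N.$$
The two choices give the rectangles and the symmetric rectangles, respectively.

Fix $m>0$. A box $K$ with $Q(K)>0$ is a *cover* of $c$ if $K\supseteq R(c)$ and the numbers $u_f:=Q(\ell_f\le c_f\mid K)$ satisfy
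$$\#\{f:u_f\le u\}\le 2Nu^m\qquad\text{for all }u\in[0,1]. \tag{7}$$
Up to the factor 2, this is the expected profile of the bounding box of $m$ draws from $Q(\cdot\mid K)$.

**Lemma 1.** *Let $Q$ be any law with atomless marginals. Define $L$ as in Theorem 1, and put $\varepsilon=7\sqrt{(m+L)/B}$. With probability at least $1-\delta$, every $c$ with $a:=P_B(R(c))\ge\varepsilon+2\Delta$ has a cover $K$ such that*
$$Q(K)>a-\Delta-\varepsilon/2.$$

*Proof.* **Step 1: a weighted family of boxes.** Consider finite words $\sigma$ whose letters are pairs of integers $(f,k)$, with $1\le f\le N$ and $k\ge1$. For the empty word, set $K_\emptyset=\mathbb R^p$ and $\Pi(\emptyset)=1/2$. If $\sigma'$ is $\sigma$ followed by $(f,k)$, set
$$K_{\sigma'}=K_\sigma\cap\{\ell_f\le r\},\qquad \Pi(\sigma')=\frac{2^{-k-1}}{N}\,\Pi(\sigma),$$
where $r$ is the largest number with $Q(\ell_f\le r\mid K_\sigma)=2^{-k/m}$. It exists because the conditional distribution function is continuous. Then
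$$Q(K_{\sigma'})^m=2^{-k}Q(K_\sigma)^m\qquad\text{and}\qquad\sum_\sigma\Pi(\sigma)=1.$$
This family depends neither on $c$ nor on the draws.

Let $\mathrm{kl}$ denote the Bernoulli relative entropy. Put $I_\sigma=\mathrm{kl}(P_B(K_\sigma),P(K_\sigma))$ if $P_B(K_\sigma)>P(K_\sigma)$, and $I_\sigma=0$ otherwise. Chernoff's bound gives $\mathbb P(BI_\sigma>x)\le e^{-x}$ for $x\ge0$, so $\mathbb E e^{BI_\sigma/2}\le2$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_\sigma\Pi(\sigma)e^{BI_\sigma/2}\le2/\delta. \tag{8}$$
The rest of the proof is deterministic on this event.

**Step 2: a tree of boxes containing $R(c)$.** Fix $c$ as in the statement, and put $\theta=a-\Delta-\varepsilon/2$. Note that $0<a/2\le\theta<1$. Grow a tree from the empty word, making $\sigma$ a leaf if $Q(K_\sigma)\le\theta$ or if $K_\sigma$ is a cover of $c$.

Suppose that $K_\sigma\supseteq R(c)$ and that $\sigma$ is not a leaf. Compute the $u_f$ with $K=K_\sigma$, and let
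$$F_k=\{f:u_f\le2^{-k/m}\},\qquad k\ge0.$$
If $|F_k|\le N2^{-k}$ held for all $k$, then (7) would follow for $u>0$ by choosing $k$ with $2^{-k-1}<u^m\le2^{-k}$, and for $u=0$ by taking limits. Hence there is a least $k$ with $|F_k|>N2^{-k}$, and it is at least 1. By minimality, $1\le|F_{k-1}|\le N2^{-k+1}$, so $2^k\le2N$.

The children of $\sigma$ are obtained by appending $(f,k)$, for this $k$ and each $f\in F_k$. Their boxes contain $R(c)$, because $u_f\le2^{-k/m}$ implies $c_f\le r$.

Each step multiplies $Q(K_\sigma)^m$ by a factor in $[1/(2N),1/2]$. The tree is therefore finite, and every leaf satisfies
$$Q(K_\sigma)^m\ge\theta^m/(2N). \tag{9}$$

Now put $W(\sigma)=\Pi(\sigma)Q(K_\sigma)^{-3m}$. The sum of $W$ over the children of $\sigma$ is
$$|F_k|\,\frac{2^{-k-1}}N\,2^{3k}\,W(\sigma)\ge2^{k-1}W(\sigma)\ge W(\sigma).$$
The sum of $W$ over the leaves is thus at least $W(\emptyset)=1/2$. By (8), some leaf has $e^{BI_\sigma/2}\le(4/\delta)Q(K_\sigma)^{-3m}$. Writing $q=Q(K_\sigma)$ for this leaf, we get
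$$BI_\sigma\le6m\log(1/q)+2\log(4/\delta). \tag{10}$$

**Step 3: this leaf is the required cover.** It suffices to show that $q>\theta$. Suppose that $q\le\theta$. We claim that
$$B\,\mathrm{kl}(a,a-\varepsilon/2)\le6m\log(1/\theta)+6L. \tag{11}$$

First let $\Delta>0$. Since $P_B(K_\sigma)\ge a$ and $P(K_\sigma)\le a-\varepsilon/2$, we have $I_\sigma\ge\mathrm{kl}(a,a-\varepsilon/2)$. Then (11) follows from (9), (10) and $2N\le4p$.

Now let $\Delta=0$, so that $\theta=a-\varepsilon/2$ and $I_\sigma\ge\mathrm{kl}(a,q)$. On $(0,\theta]$, the function $G(x)=B\,\mathrm{kl}(a,x)-6m\log(1/x)$ satisfies
$$G'(x)=-\frac{B(a-x)}{x(1-x)}+\frac{6m}{x}\le\frac{6m-B\varepsilon/2}{x}\le0.$$
Here we used $\varepsilon\le a\le1$, which gives $B\varepsilon\ge B\varepsilon^2\ge49m$. Hence $G(\theta)\le G(q)\le2L$ by (10), and (11) follows again.

Finally,
$$\mathrm{kl}(a,a-\varepsilon/2)=\int_{a-\varepsilon/2}^a\frac{a-x}{x(1-x)}\,dx\ge\frac{\varepsilon^2}{8a},\qquad a\log\frac1\theta\le a\log\frac2a\le1.$$
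Multiplying (11) by $a$ gives $B\varepsilon^2/8\le6(m+L)$. This contradicts $B\varepsilon^2=49(m+L)$. □

To finish the proof of Theorem 1, we use the isoperimetric inequality for strongly log-concave laws (Bakry and Ledoux, 1996; it also follows from Caffarelli, 2000). For $Y$ as in the definition of $\mathcal G_p$, every closed set $S$ and every $h\ge0$,
$$\mathbb P(\operatorname{dist}(Y,S)\le h)\ge\Phi\big(\Phi^{-1}(\mathbb P(Y\in S))+h\big).$$
Since $\|Ay\|_\infty\le\|y\|_2$, every $Q\in\mathcal G_p$ and every rectangle $R$ satisfy
$$Q(R^h)\ge\Phi\big(\Phi^{-1}(Q(R))+h\big). \tag{12}$$
Laws in $\mathcal G_p$ have atomless marginals. The class is also closed under conditioning on a rectangle of positive probability, because this sets $V=\infty$ outside a convex set.

Apply Lemma 1 with $N=2p$, and let $R=R(c)$. If $P_B(R)<\varepsilon+2\Delta$, there is nothing to prove. Otherwise let $K$ be the cover supplied by the lemma. Applying (12) to $Q(\cdot\mid K)$ and the half-space $\{\ell_f\le c_f\}$ gives
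$$Q(\ell_f>c_f+h\mid K)\le\bar\Phi(\Phi^{-1}(u_f)+h)=\mathbb P\big(u_f\le\Phi(Z-h)\big).$$
Summing over $f$ and using (7), we obtain
$$Q(K\setminus R^h)\le\mathbb E\,\#\{f:u_f\le\Phi(Z-h)\}\le4p\,g_m(h).$$
Therefore, for every $h\ge0$,
$$P(R^h)\ge Q(K)-4pg_m(h)-\Delta\ge P_B(R)-4pg_m(h)-\varepsilon-2\Delta.\qquad□$$

## B Proof of Theorem 2

**Part (a).** Condition 1 implies condition 2. Under condition 3, Theorem 1 with $Q=P$, $m=\varepsilon B$ and $\delta=1/B$ gives $\limsup\sup_P\mathbb ED(h)\le7\sqrt\varepsilon$ for each $\varepsilon>0$. This proves condition 1.

For the remaining implication, let $M$ have distribution function $\Phi^{m+1}$. Then
$$(m+1)g_m(h)=(m+1)\int\Phi(x)^m\phi(x+h)\,dx=\mathbb E e^{-hM-h^2/2}.$$
As $M$ increases stochastically with $m$, the left side is nonincreasing in $m$.

Suppose that condition 3 fails, so that $pg_{\varepsilon_0B}(h)\ge c>0$ along a subsequence. Fix $0<\varepsilon<\min(\varepsilon_0,1)$ and put $k=\lceil\varepsilon B\rceil$. For large $B$ in the subsequence, the monotonicity gives $pg_k(h)\ge c\varepsilon_0/(2\varepsilon)$. By (3),
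$$\mathbb ED(h)\ge\varepsilon-\exp(-c\varepsilon_0/\varepsilon).$$
The right side is positive for small $\varepsilon$, so condition 2 fails.

**Proof of (5).** Put $v=t-h$. The assumption implies $m\phi(v)\ge2t$. For $x<v$, concavity of $\log\phi$ and $\log\Phi$ gives
$$\phi(x+h)\le\phi(t)e^{t(v-x)},\qquad\Phi(x)^m\le e^{-m\phi(v)(v-x)}\le e^{-2t(v-x)}.$$
Splitting the integral for $g_m(h)$ at $v$ yields $g_m(h)\le\bar\Phi(t)+\phi(t)/t\le2\phi(t)/t$. Since $p\phi(t)=(2\pi)^{-1/2}$, this proves (5).

**Part (b).** Under (6), $s\to\infty$ and $e^{s^2/2}=\sqrt2B/t$. Hence
$$m:=6t\,e^{(s-\eta/2)^2/2}=6\sqrt2\,B\,e^{-s\eta/2+\eta^2/8}=o(B).$$
For regular $P$, Theorem 1 with $\delta=1/B$ and inequality (5) show that $D(h^*+\eta/2)\to0$ in probability. Apply (12) with the remaining margin $\eta/2$, and use $\Delta\to0$. There is then a constant $c=c(\alpha,\eta)>0$ such that, with probability tending to one,
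$$P(R^{h^*+\eta})\ge1-\alpha+c\qquad\text{for every $R$ satisfying (1).} \tag{13}$$

For the lower bound, Mills' ratio gives, for fixed $b>0$,
$$B\bar\Phi(s)=O(t/s)=o(t),\qquad p\bar\Phi(t-b)=e^{bt-o(t)}. \tag{14}$$
If $h\le t-s-\eta$, restricting the expectation that defines $g_B(h)$ to the event $Z\ge s+h$ gives
$$pg_B(h)\ge p\bar\Phi(t-\eta)\Phi(s)^B=e^{\eta t-o(t)}\to\infty.$$
Equation (3) completes the proof. □

## C Proof of Theorem 3

**Part (a).** Choose $\kappa'\in(1/\lambda^2,\kappa)$. Apply Lemma 1 with $\ell_j=|x_j|$, $m=p^{\kappa'}$ and $\delta=1/B$, so that $\varepsilon\to0$. Fix $\tau\in(0,1/2)$. With probability tending to one, every symmetric $R=R(c)$ with $P_B(R)\ge2\tau$ has a symmetric cover $K$ with
$$Q(K)\ge P_B(R)-o(1)\ge\tau.$$
Taking $u=u_j$ in (7) gives $u_j^m\ge1/(2p)$, and hence $1-u_j\le\log(2p)/m$.

Ehrhard's (1983) inequality states that, for a Gaussian law $Q$, convex sets $A_0,A_1$ of positive measure and $0<\beta<1$,
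$$\Phi^{-1}\big(Q((1-\beta)A_0+\beta A_1)\big)\ge(1-\beta)\Phi^{-1}(Q(A_0))+\beta\,\Phi^{-1}(Q(A_1)).$$
It follows that $\psi_j(r):=\Phi^{-1}(Q(K\cap\{x_j\ge r\}))$ is concave where it is finite. By symmetry, $\psi_j(0)\ge\Phi^{-1}(\tau/2)$. Also $\psi_j(c_j)\le\Phi^{-1}(\log(2p)/m)$. Unless $K\cap\{x_j\ge\lambda c_j\}$ is null, we therefore have
$$\psi_j(\lambda c_j)\le\lambda\psi_j(c_j)-(\lambda-1)\psi_j(0)\le-(1-o(1))\,\lambda\sqrt{2\kappa'\log p},$$
uniformly in $j$ and $R$. Summing over the $2p$ faces gives
$$Q(K\setminus\lambda R)\le2p^{1-\lambda^2\kappa'+o(1)}\to0.$$
Thus $P_B(R)-P(\lambda R)\le2\tau+o(1)$ for all symmetric $R$, and $\tau$ is arbitrary.

**Part (b).** Put $v=\sqrt{2\log B}$. For large $B$, all the draws of a given coordinate lie in $[-v,v]$ with probability at least $1/2$. By independence of the coordinates,
$$\mathbb EP(\lambda R)\le(1-\bar\Phi(\lambda v))^p\le\exp\big(-p^{1-\lambda^2\kappa+o(1)}\big)\to0.\qquad□$$

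## D Proof of Theorem 4

**Part (a).** Condition on the first group, and let $h_0=\min\{h\ge0:P(\widehat R_0^{\,h})\ge1-\alpha\}$. A score is strictly below $h_0$ with probability at most $1-\alpha$. Failure requires at least $k(1-\alpha+\gamma)$ such scores. By Hoeffding's inequality, this has probability at most $e^{-2k\gamma^2}=\delta$.

**Part (b).** Choose a nonrandom $R$ with $P(R)\ge1-\alpha$ and $w(R)\le w^*(P)+\eta$. By (12) and $\Delta\to0$, the probability $P(R^\eta)$ eventually exceeds $1-\alpha$ by a positive constant. So $R^\eta$ is feasible in Step 1 with probability tending to one, and then $w(\widehat R_0)\le w^*(P)+2\eta$.

Replacing $B$ by $k$ changes $h^*$ by $O(1/s)=o(1)$. By (13) applied to the first group, $P(\widehat R_0^{\,h^*+2\eta})\ge1-\alpha+c$ with probability tending to one. Since $\gamma\to0$, Hoeffding's inequality gives $\widehat h\le h^*+2\eta$ with probability tending to one. Hence
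$$w(\widehat R)=w(\widehat R_0)+\widehat h\le w^*(P)+h^*+4\eta.$$
Replacing $\eta$ by $\eta/4$ proves the claim.

**Part (c).** Choose a product law $P\in\mathcal G_p$ at random as follows. Independently for each coordinate, with probability $\rho=t^{-2}$ it is *long*, with law $N(0,1)$. Otherwise it is *short*, with law $N(0,1)$ conditioned on $[-s,s]$.

Consider the symmetric rectangle with half-width $s$ on short coordinates and $t$ on long ones. Its probability is at least $1-2p\bar\Phi(t)$, which exceeds $1-\alpha$ for large $p$. The long coordinates contribute $\rho t=1/t$ in expectation to its average half-width. Hence $w^*(P)\le s+\eta/2$ with probability tending to one. It remains to show that
$$\mathbb P\big(P(\widetilde R)\ge1-\alpha,\ w(\widetilde R)\le t-\eta/2\big)\to0. \tag{15}$$

Condition on the draws and on the randomness of the rule. The coordinate types remain independent. If a coordinate has a draw outside $[-s,s]$, it is long. Otherwise the likelihood ratio of long to short is
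$$\zeta=(1-2\bar\Phi(s))^B=e^{-o(t)},$$
by (14). In either case, the conditional probability that it is long is at least $\rho\zeta/(\rho\zeta+1-\rho)\ge\rho\zeta$.

If $w(\widetilde R)\le t-\eta/2$, then at least $p\eta/(4t)$ intervals of $\widetilde R$ have half-width at most $t-\eta/4$. On a long coordinate, such an interval misses probability at least $2\bar\Phi(t-\eta/4)$. By (14), the conditional expectation of $P(\widetilde R)$ is then at most
$$\exp\Big(-\frac{p\eta}{4t}\cdot2\rho\zeta\,\bar\Phi(t-\eta/4)\Big)=\exp\big(-e^{\eta t/4-o(t)}\big)\to0.$$
Markov's inequality proves (15). The probability in part (c) thus tends to zero on average over the random choice of $P$, and hence for some deterministic sequence $P\in\mathcal G_p$. □
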